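# Matching the Oracle Risk on Colourful Graphs, with a Sharp Colour Threshold for Five or More Communities

Claude

*Autonomous unpublished manuscript*

**Abstract**

*The colours show; their laws stay unknown.*
*The clusters are few, and none is small.*
*With colours far fewer than root n by log n,*
*the oracle's lead fades to nothing at all.*

We study the homogeneous block model with $L$ edge colours and a fixed, known number $K$ of clusters, each containing at least a known fraction of the $n$ nodes. If $L=o(\sqrt n/\log n)$, one estimator comes within $o(1)$ of the misclassification risk of an oracle that knows the colour distributions. This holds uniformly over all distributions and all signal strengths. For $K\ge5$ the condition on $L$ is also necessary. The estimator is not computationally efficient.

## 1 Preliminary

Fix $K\ge2$ and $\beta\ge1$, both known. The true clustering $\sigma:[n]\to[K]$ has at least $n/(\beta K)$ nodes in every cluster, and $n$ runs through the values for which this is possible. Each pair $e=\{u,v\}$ independently receives a colour $A_e$ from a set of $L=L_n\ge2$ colours, one of which may stand for a missing edge. The law $\nu_e$ of $A_e$ is $P$ if $\sigma(u)=\sigma(v)$ and $Q$ otherwise. The distributions $P,Q$ are arbitrary and may depend on $n$.

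The loss of $\tau:[n]\to[K]$ is
$$\ell(\tau,\sigma)=\frac1n\min_{\rho\in S_K}d_H(\tau,\rho\circ\sigma).$$
The risk of an estimator, possibly randomized, is its expected loss. The Hellinger distance $h=h(P,Q)$ and the Rényi divergence $I$ are given by
$$h^2=\sum_l(\sqrt{P_l}-\sqrt{Q_l})^2,\qquad I=-2\log(1-h^2/2).$$

Proposition 4.1 of [1] attains the error $\exp(-(1-o(1))nI/(\beta K))$ without knowledge of $P,Q$. It assumes a sparse graph, finitely many colours, $P_l\asymp Q_l$ and $nI\to\infty$. Our aim is to match the oracle's *risk*, with no condition on the signal $nI$, and to find how many colours permit this.

**Notation.** The *confusion matrix* of $\tau$ on a node set $T$ has entries $M_{ik}=|\{v\in T:\tau(v)=i,\sigma(v)=k\}|/|T|$. Its row sums are $r_i$ and its column sums are $\pi_k$. For $T=[n]$ we have $1-\ell=\max_\rho\sum_kM_{\rho(k)k}$.

The largest true cluster has size $n\pi_{\max}$, and $\bar n$ is the average size of the two smallest. We write $Pf=\sum_lP_lf(l)$, and $[x]_a^b$ for $x$ clipped to $[a,b]$. Constants $c,C>0$ depend only on $K,\beta$ unless stated otherwise. All $o(1)$ terms are uniform in $\sigma,P,Q$, and $n$ is taken large.

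## 2 Recovery Under the Oracle Setting

Our oracle knows $P$, $Q$ and also the cluster sizes. Its risk is
$$R^*=R^*(\sigma,P,Q)=\min_{\Phi}\max_{\sigma'}\mathbb E_{\sigma',P,Q}\,\ell(\Phi(A),\sigma'),$$
where $\sigma'$ ranges over the clusterings with the same sizes as $\sigma$. The minimum is attained by compactness. Permuting the nodes at random shows that $R^*$ is also the Bayes risk for a uniformly random $\sigma'$.

For diverging $nI$, error exponents with known distributions are studied in [2, 3]. For bounded $nI$, the optimal error with two symmetric clusters and Bernoulli edges is determined in [4, 5]. With more clusters, even the point at which an oracle starts to beat guessing is hard to locate; see [6]. We will not need a formula for $R^*$. We only need that the constant clustering is nearly optimal when the signal is very weak.

**Proposition 2.1.** *Fix $\delta>0$. If $nh^2\le\delta^2/K^2$, then $R^*\ge1-\pi_{\max}-\delta-o(1)$.*

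*Proof.* Draw $\sigma$ uniformly with the given sizes, and let $M$ be the confusion matrix of an estimator on $[n]$. Let $\mathcal A$ be the event that $M_{ik}>r_i\pi_k+\delta/K$ for some $i,k$. Outside $\mathcal A$, we have $1-\ell\le\pi_{\max}+\delta$.

If all colours were drawn from $(P+Q)/2$, independently of $\sigma$, Hoeffding's inequality would give $\mathcal A$ probability at most $K^2e^{-2\delta^2n/K^2}$. Both $P$ and $Q$ have $\chi^2$-divergence at most $h^2$ from $(P+Q)/2$. By Cauchy–Schwarz, the true probability of $\mathcal A$ is at most $(e^{n^2h^2/2}K^2e^{-2\delta^2n/K^2})^{1/2}=o(1)$. □

## 3 Weak Recovery in the General Setting

For unknown distributions and diverging signal, optimal exponents are obtained in [7] for Bernoulli edges, in [1, 8, 9] for finitely many colours, and in [10] for growing alphabets and regular densities. Recent algorithms for Bernoulli edges include [11, 12].

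For bounded signal, [13] gives an error that decays exponentially once the signal is a large constant. For two symmetric clusters, the Bernoulli parameters can be estimated above the Kesten–Stigum threshold [14]. The physics analysis [15] predicts that parameters can be learned whenever inference is possible. None of these works matches $R^*$ uniformly in the parameters.

We first need a rough estimator. Let $\mathcal G$ be the set of colour distributions whose entries are multiples of $n^{-5}$, so that $|\mathcal G|\le(n^5+1)^L$. If $L\le n$, every $P$ has a companion $P^\circ\in\mathcal G$ with
$$P^\circ_l\ge(1-n^{-4})P_l\quad\text{for all }l.\tag{3.1}$$
To construct it, round the right side up and put the remaining mass on any colour.

Let $(\widehat\tau,\widehat P,\widehat Q)$ maximize the likelihood over $\mathcal G^2$ and over clusterings whose classes all have at least $n/(2\beta K)$ nodes. We call this the *grid MLE* and write $\widehat h=h(\widehat P,\widehat Q)$.

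**Proposition 3.1.** *Suppose $L\log n\le n$. For every $x>0$, with probability at least $1-e^{-x}$,*
$$h(P,\widehat P)+h(Q,\widehat Q)\le\frac{C\sqrt{n+x}}n,\qquad h^2\,\ell(\widehat\tau,\sigma)\le\frac{C(n+x)}{n^2}.$$
*The same holds for the graph with one node deleted.*

*Proof.* By (3.1), the maximal likelihood is at least half the true likelihood. Apply Markov's inequality to the square root of the likelihood ratio. A fixed triple with edge laws $\nu'_e$ reaches this level with probability at most $\sqrt2\exp(-\frac12\sum_eh(\nu_e,\nu'_e)^2)$. There are at most $e^{Cn}$ triples, so with probability at least $1-e^{-x}$ the fitted edge laws satisfy
$$\sum_eh(\nu_e,\widehat\nu_e)^2\le C(n+x).\tag{3.2}$$

Every row and every column of the confusion matrix has an entry of at least $1/(2\beta K^2)$. Hence two such entries lie in different rows and different columns. It follows that at least $cn^2$ pairs are joined by both $\sigma$ and $\widehat\tau$, and at least $cn^2$ pairs are separated by both. This gives the first bound.

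For the second we may assume that $(n+x)/(n^2h^2)$ is small, since otherwise the bound is trivial. Then $h(P,\widehat Q)\ge h/2$. By (3.2), at most $C(n+x)/h^2$ pairs are joined by $\sigma$ and separated by $\widehat\tau$.

Call a node exceptional if it does not carry the most frequent $\widehat\tau$-label of its true cluster. Each exceptional node lies in at least $cn$ such pairs, so there are at most $C(n+x)/(nh^2)$ of them. They are too few to fill a class of $\widehat\tau$. The most frequent labels therefore form a permutation of $[K]$, and the bound follows. □

## 4 Risk Optimal Recovery

When the signal is bounded, the procedure runs the oracle for every parameter value and compares the answers on a small hidden part of the graph. When the signal is large, it uses the nodewise refinement of [7, 1, 10].

Suppose $\Lambda:=L\log n=o(\sqrt n)$ and put $m=\lceil(\Lambda\sqrt n)^{1/2}\rceil$. Then
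$$\Lambda=o(m),\qquad m=o(\sqrt n).\tag{4.1}$$
The procedure has an integer parameter $J$, chosen in Section 8.2.

**Stage 1. Measure the signal**

Compute the grid MLE. If $n\widehat h^2\le J/2$, run Stage 2 with $B=J+1$ and $\delta=e^{-J}$. Otherwise run Stage 3 with $\varepsilon=(J/4)^{-1/5}$.

**Stage 2. Compare all oracles** (parameters $B,\delta$)

Let $\Theta$ consist of the triples $\theta=(P',Q',\text{cluster sizes})$ with $P',Q'\in\mathcal G$ and $nh(P',Q')^2\le B$. Let $\Phi_\theta$ be an optimal oracle estimator for $\theta$.

1. Draw a uniformly random set $S$ of $m$ nodes, and put $T=[n]\setminus S$. Independently, form a set $\mathcal E$ by including each pair with probability $m/n$. *Hide* every pair that meets $S$ or belongs to $\mathcal E$.
2. For each $\theta\in\Theta$:

   (a) Form $A^\theta$ by replacing the hidden colours with independent draws from the distribution $F_\theta$ proportional to $\min(P',Q')$.

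   (b) Compute $\tau_\theta=\Phi_\theta(A^\theta)$.

   (c) Use the original colours to compute the score $\widehat g_\theta$ in (7.1).
3. If some score is positive, output a $\tau_\theta$ with the largest score. Otherwise output the constant clustering.

**Stage 3. Refine** (parameter $\varepsilon$)

For each node $u$:

1. Compute the grid MLE $(\tau_u,\widehat P^u,\widehat Q^u)$ without $u$. Rename the classes of $\tau_u$ to agree best with $\widehat\tau$.
2. Put $\varphi_u(l)=\big[(\widehat P^u_l/\widehat Q^u_l)^{1/2}\big]_\varepsilon^{1/\varepsilon}$, with $0/0=1$.
3. Give $u$ a label $k$ that maximizes $\prod_{v:\tau_u(v)=k}\varphi_u(A_{uv})$.

**Theorem 4.1.** *Fix $K\ge2$ and $\beta\ge1$, and suppose $L=o(\sqrt n/\log n)$. For a suitable sequence $J=J_n$, the output $\widehat\sigma$ has the following properties.*

*(a) Uniformly over all $\sigma,P,Q$,*
$$\mathbb E\,\ell(\widehat\sigma,\sigma)\le R^*(\sigma,P,Q)+o(1).$$

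*(b) For every sequence $\omega_n\to\infty$, uniformly over all $\sigma,P,Q$ with $nh^2\ge\omega_n$,*
$$\mathbb E\,\ell(\widehat\sigma,\sigma)\le\exp\big(-(1-o(1))\,\bar nh^2\big).$$

In a sparse graph $h^2=(1+o(1))I$, and always $\bar n\ge n/(\beta K)$. So (b) and Markov's inequality give the error bound of [1, Proposition 4.1]. Part (b) uses standard methods and is included so that one estimator covers both regimes. The main contribution is part (a) together with its converse.

Define the *regret*
$$\mathrm{Reg}_n(L)=\inf_{\widehat\sigma}\sup_{\sigma,P,Q}\big\{\mathbb E\,\ell(\widehat\sigma,\sigma)-R^*(\sigma,P,Q)\big\}.$$

**Theorem 4.2.** *Fix $K\ge5$ and $\beta\ge1$.*

*(a) $\mathrm{Reg}_n(L)\to0$ if and only if $L=o(\sqrt n/\log n)$.*

*(b) If $L\log n/\sqrt n\to\infty$, there are families of instances with balanced clusters on which $R^*\le1-1/K-c$, while every estimator has worst-case risk $1-1/K-o(1)$.*

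*Both lower bounds already hold for sparse graphs with $P_l\asymp Q_l$.*

Informally, the threshold arises as follows. Hiding $o(\sqrt n)$ nodes goes unnoticed, and these nodes suffice to compare $e^{O(L\log n)}$ candidates. Conversely, for $K\ge5$ there are instances on which the oracle succeeds with a log-likelihood advantage of order only $\sqrt n$. Not knowing $P,Q$ costs order $L\log n$ of that advantage.

We do not determine the threshold for $K\le4$, where only Theorem 4.1 applies. The sequence $J_n$ comes from a compactness argument, and we give no rate for the $o(1)$ in Theorem 4.1(a).

Sections 5–7 analyse Stage 2. Section 8 analyses Stage 3 and proves Theorem 4.1. Section 9 proves Theorem 4.2.

## 5 Hiding Part of the Graph

In Sections 5–7, $B$ is fixed and constants may depend on it. Until the last step of Section 7 we assume that the true triple $\theta_0$ belongs to $\Theta$.

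Near a phase transition, discarding even a small fraction of the data may change the oracle's risk. We avoid any need for continuity of $R^*$ by showing that the true oracle cannot detect the replacement.

**Proposition 5.1.** *The laws of $A^{\theta_0}$ and $A$ are at total variation distance $o(1)$. In particular, $\mathbb E\,\ell(\tau_{\theta_0},\sigma)\le R^*+o(1)$.*

### 5.1 Proof

Write $F=F_{\theta_0}$. Lemma 10.1 gives $\chi^2(F\|\nu_e)\le5B/n$ for every $e$.

Replacing only the pairs in $\mathcal E$ gives independent colours with laws $(1-\frac mn)\nu_e+\frac mnF$. The $\chi^2$-divergence of this graph from $A$ is at most
$$\Big(1+\frac{m^2}{n^2}\cdot\frac{5B}n\Big)^{n^2}-1=o(1).$$
Applying the replacement at $S$ to both graphs cannot increase their total variation distance. It therefore remains to treat the replacement at $S$ alone.

Its likelihood ratio is the average over $S$ of $\prod_{e\cap S\ne\emptyset}F(A_e)/\nu_e(A_e)$. Let $S'$ be an independent copy of $S$. At most $n|S\cap S'|+m^2$ pairs meet both sets. The second moment of the likelihood ratio is thus at most
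$$e^{5Bm^2/n}\,\mathbb E\,e^{5B|S\cap S'|}\le e^{5Bm^2/n}\Big(1+\frac mne^{5B}\Big)^m=1+o(1).$$
Here we compared sampling without and with replacement, and used (4.1). □

## 6 Estimation

Held-out nodes and pairs are used for network cross-validation in [16, 17], and at bounded degree in [18, 19]. We use both, together with the method of moments, to estimate the confusion matrix of each candidate.

Fix $\theta\in\Theta$ and put $f=(P'-Q')/(P'+Q')$, with $0/0=0$. Thus $|f|\le1$. Call $\theta$ *admissible* if $\sum_ef(A_e)^2\le(B+1)n$. The unknown quantities are
$$\Delta_\theta=|T|\,(Pf-Qf)$$
and the confusion matrix $M_\theta$ of $\tau_\theta$ on $T$.

For a general pair $(\Delta,M)$, put $\bar\pi=\sum_k\pi_k^2$ and
$$x_k=\Delta(M_{\cdot k}-\bar\pi r)\in\mathbb R^K,\qquad \xi=\sum_k\pi_k\delta_{x_k},\qquad\Gamma=\Delta\|M-r\pi^{\top}\|_F^2.$$
Let $\Psi(\Delta,M)$ be the vector consisting of $r$, $\Gamma$, and all mixed moments of $\xi$ of degree at most $2K$. The map $\Psi$ is continuous.

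We construct an estimate $\widehat\Psi_\theta$ as follows. Let $\bar f$ be the average of $f(A_e)$ over all pairs.

- The vector $r$ is observed.
- Split $T$ into $T_1,\dots,T_{2K}$ by fresh independent uniform choices. For $u\in S$, put
$$y^j_{u,i}=2K\sum_{v\in T_j:\ \tau_\theta(v)=i}(f(A_{uv})-\bar f).$$
With $D=(m/\Lambda)^{1/(8K)}$, estimate the moment of $\xi$ in coordinates $i_1,\dots,i_d$ by
$$\frac1m\sum_{u\in S}\prod_{j=1}^d\big[y^j_{u,i_j}\big]_{-D}^{D}.$$
- Put $z_v=\mathbf e_{\tau_\theta(v)}-r$, where $\mathbf e_i$ is a standard basis vector. Estimate $\Gamma$ by
$$\widehat\Gamma=\frac2m\sum_{\{u,v\}\in\mathcal E,\ u,v\in T}(f(A_{uv})-\bar f)\langle z_u,z_v\rangle.$$

Let $\mathcal K$ be the compact set of pairs $(\Delta,M)$ such that $|\Delta|\le\Delta_0$ and $M$ is nonnegative, has total mass 1, and has all $\pi_k\ge1/(2\beta K)$. The constant $\Delta_0$ is specified in the proof below.

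**Proposition 6.1.** *With probability $1-o(1)$, the triple $\theta_0$ is admissible, and simultaneously for all admissible $\theta$,*
$$(\Delta_\theta,M_\theta)\in\mathcal K,\qquad\|\widehat\Psi_\theta-\Psi(\Delta_\theta,M_\theta)\|_\infty=o(1).$$

### 6.1 Proof

Call an event *very likely* if it fails with probability at most $1/(n|\Theta|)$. A bounded number of such events per $\theta$ then hold simultaneously with probability $1-o(1)$. Note that $\log(n|\Theta|)\le C\Lambda$.

#### 6.1.1 Admissibility and centring

Let $V=n(Pf^2+Qf^2)$. For $\theta_0$, the elementary bounds
$$h^2\le\sum_l\frac{(P_l-Q_l)^2}{P_l+Q_l}\le2h^2\tag{6.1}$$
give $V\le2B$. Then $\sum_ef(A_e)^2$ has mean and variance at most $Bn$, so $\theta_0$ is admissible with probability $1-o(1)$.

For any $\theta$, this sum has mean at least $c_0nV$, where $c_0>0$ depends only on $K,\beta$. If $V>V_0:=2(B+1)/c_0$, Bernstein's inequality shows that $\theta$ is admissible with probability at most $e^{-cn}$. We may therefore restrict to the nonrandom set of $\theta$ with $V\le V_0$. For these, Cauchy–Schwarz gives
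$$|\Delta_\theta|\le nh\sqrt{2V/n}\le\sqrt{2BV_0}=:\Delta_0.$$
Since $m=o(n)$, it follows that $(\Delta_\theta,M_\theta)\in\mathcal K$. We now drop the subscript $\theta$.

Let $f^*=\mathbb E\bar f$. Let $\bar\pi_n=\bar\pi+O(m/n)$ be the fraction of pairs that lie within true clusters. Then
$$\mathbb Ef(A_{uv})-f^*=\frac\Delta{|T|}\big(\mathbf 1_{\sigma(u)=\sigma(v)}-\bar\pi_n\big).\tag{6.2}$$
By Bernstein's inequality, very likely $n|\bar f-f^*|\le C\sqrt{\Lambda/n}$. Also, $|\mathcal E|\le mn$ with probability $1-o(1)$. On these events, replacing $\bar f$ by $f^*$ changes every estimate by at most $CD^{2K}\sqrt{\Lambda/n}=o(1)$. We make this replacement.

Condition on $S$, $\mathcal E$, the visible colours, and the randomness in steps 2(a) and 2(b). All candidates are now fixed, while the original hidden colours remain independent with laws $\nu_e$.

#### 6.1.2 The hidden nodes

By Hoeffding's inequality, the split very likely satisfies
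$$\frac{2K}{|T|}\,\big|\{v\in T_j:\tau(v)=i,\ \sigma(v)=k\}\big|=M_{ik}+O(\sqrt{\Lambda/n})\quad\text{for all }i,j,k.$$
Condition on such a split. By (6.2), the mean of $y^j_{u,i}$ is the $i$-th coordinate of $x_{\sigma(u)}$, up to $o(1)$. Its variance is at most $4K^2V_0$, so clipping changes its mean by $O(1/D)$.

Factors with different $j$ are independent. Hence the product for node $u$ has mean equal to the required monomial at $x_{\sigma(u)}$, up to $o(1)$.

The products are independent over $u$ and bounded by $D^{2K}$. Their average is very likely within $CD^{2K}\sqrt{\Lambda/m}=C(\Lambda/m)^{1/4}$ of its mean. Finally, with probability $1-o(1)$ the cluster frequencies in $S$ are $\pi_k+o(1)$, and this event does not involve $\theta$. So all moment estimates are accurate to $o(1)$.

#### 6.1.3 The hidden pairs

We have $|\langle z_u,z_v\rangle|\le2$, and the sum defining $\widehat\Gamma$ has conditional variance at most $4mV_0$. So very likely $\widehat\Gamma$ is within $C\sqrt{\Lambda/m}$ of its conditional mean, which is
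$$\frac{2\Delta}{m|T|}\sum_{e\in\mathcal E,\ e\subset T}w_e,\qquad w_{uv}=\big(\mathbf 1_{\sigma(u)=\sigma(v)}-\bar\pi_n\big)\langle z_u,z_v\rangle.$$

The candidate depends on $\mathcal E$, so we control this sum for all clusterings at once. Given only $S$, Bernstein's inequality and a union bound over $K^n$ clusterings show that, with probability $1-o(1)$, every clustering satisfies
$$\Big|\sum_{e\in\mathcal E,\ e\subset T}w_e-\frac mn\sum_{e\subset T}w_e\Big|\le Cn\sqrt m.$$
Since $\sum_{v\in T}z_v=0$,
$$2\sum_{e\subset T}w_e=|T|^2\|M-r\pi^\top\|_F^2+O(n).$$
The conditional mean is therefore $\Gamma+O(m^{-1/2}+m/n)$. □

## 7 Choosing the Clustering

The gain of a candidate over the constant clustering is
$$g(M)=\max_\rho\sum_kM_{\rho(k)k}-\max_k\pi_k.$$
Note that $g(M)>0$ implies $M\ne r\pi^\top$. The hidden nodes alone can leave the scale and sign of $\Delta$ undetermined. The statistic $\Gamma$ resolves both.

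**Proposition 7.1.** *Suppose $(\Delta,M),(\Delta',M')\in\mathcal K$ have the same value of $\Psi$, and $\Gamma\ne0$. Then $M$ and $M'$ agree up to a permutation of columns.*

*Proof.* The measures $\xi,\xi'$ have at most $2K$ atoms in total. For each atom, some product of at most $2K-1$ affine functions vanishes at all the other atoms and not at that one. Equality of moments therefore gives $\xi=\xi'$.

For $x\in\mathbb R^K$, let $s(x)$ be the sum of its coordinates. Put $\zeta=\Delta\bar\pi$. Then
$$\zeta+s(x_k)=\Delta\pi_k,\qquad x_k-s(x_k)r=\Delta(M_{\cdot k}-\pi_kr),$$
and so
$$\int\frac{\|x-s(x)r\|^2}{\zeta+s(x)}\,d\xi(x)=\Gamma,\qquad\int\frac{d\xi(x)}{\zeta+s(x)}=\frac K\Delta.$$
The same identities hold for $\zeta'$ and $\Delta'$.

Both $\zeta$ and $\zeta'$ lie in the half-line on which all denominators have the sign of $\Gamma$. The first integral is strictly decreasing in $\zeta$ there, so $\zeta=\zeta'$. The second integral then gives $\Delta=\Delta'$. Finally, each atom $x$ determines the column $(x+\zeta r)/\Delta$, which occurs exactly $\Delta\,\xi(\{x\})/(\zeta+s(x))$ times. □

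Given $\delta>0$, put $s_0=\delta^2/(4K^2)$. There is a tolerance $t=t(B,\delta)>0$ such that, for points of $\mathcal K$,
$$\Delta\ge\frac{s_0}2,\quad g(M)\ge\frac\delta2,\quad\|\Psi(\Delta,M)-\Psi(\Delta',M')\|_\infty\le2t\quad\Longrightarrow\quad g(M')\ge g(M)-\frac\delta2.$$
Otherwise a convergent sequence of counterexamples would contradict Proposition 7.1. Define the score
$$\widehat g_\theta=\min\big\{g(M'):(\Delta',M')\in\mathcal K,\ \|\Psi(\Delta',M')-\widehat\Psi_\theta\|_\infty\le t\big\}.\tag{7.1}$$
We set $\widehat g_\theta=-\infty$ if this set is empty or $\theta$ is not admissible.

**Proposition 7.2.** *Fix $B>1$ and $\delta>0$. For large $n$, Stage 2 has risk at most $R^*+\delta$ for all $\sigma,P,Q$ with $nh^2\le B-1$.*

*Proof.* First suppose $\theta_0\in\Theta$, and work on the event of Proposition 6.1. Then $\widehat g_\theta\le g(M_\theta)$ for every $\theta$. So the output has gain at least $\max(0,\widehat g_{\theta_0})$. Any clustering with confusion matrix $M$ on $T$ has loss $1-\pi_{\max}-g(M)+O(m/n)$.

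If $nh^2\le s_0$, the risk is at most $1-\pi_{\max}+o(1)$. By Proposition 2.1, this is at most $R^*+\delta/2+o(1)$.

If $nh^2>s_0$, then (6.1) gives $\Delta_{\theta_0}\ge s_0/2$. The output has gain at least $g(M_{\theta_0})-\delta/2$. This follows from the choice of $t$ when $g(M_{\theta_0})\ge\delta/2$, and is immediate otherwise. By Proposition 5.1, the risk is again at most $R^*+\delta/2+o(1)$.

For general $P,Q$ with $nh^2\le B-1$, pass to the companions $P^\circ,Q^\circ$ of (3.1). They satisfy $nh(P^\circ,Q^\circ)^2\le B$. The law of the graph moves by at most $n^{-2}$ in total variation, so every risk, including $R^*$, moves by at most $n^{-2}$. □

## 8 Controlling Misclassification at Large Signal

**Proposition 8.1.** *Suppose $L\log n\le n$. There is $\varepsilon_0>0$ such that, if $\varepsilon\le\varepsilon_0$ and $nh^2\ge\varepsilon^{-5}$, Stage 3 has risk at most $\exp(-(1-C\varepsilon)\bar nh^2)$.*

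### 8.1 Proof

Fix $u$ and apply Proposition 3.1 with $x=\varepsilon^4n^2h^2$. Since $h^2\le2$, we have $x\ge\max(n,nh^2)$. Outside an event of probability $2e^{-nh^2}$, both $\widehat\tau$ and $\tau_u$ have loss at most $C\varepsilon^4$. Moreover, $\widehat P^u,\widehat Q^u$ are then within Hellinger distance $C\varepsilon^2h$ of $P,Q$.

On this event the renaming makes $\tau_u$ and $\widehat\tau$ approximate $\sigma$ under the same permutation of labels. It therefore suffices to bound the error at $u$ with $\tau_u$ aligned to $\sigma$. Condition on the graph without $u$, and drop the index $u$ from $\widehat P,\widehat Q,\varphi$. Now $\widehat h=h(\widehat P,\widehat Q)=(1+O(\varepsilon^2))h$.

Clipping from above only lowers $\widehat Q\varphi$. A colour clipped from below satisfies $\widehat Q_l\le2(\widehat P_l^{1/2}-\widehat Q_l^{1/2})^2$. Clipping also moves values towards 1. Hence
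$$\widehat Q\varphi\le1-\widehat h^2/2+2\varepsilon\widehat h^2,\qquad\widehat Q(\varphi-1)^2\le\widehat h^2.$$
For any distribution $R$, Cauchy–Schwarz gives
$$|R\varphi-\widehat Q\varphi|=\Big|\sum_l(R_l-\widehat Q_l)(\varphi(l)-1)\Big|\le h(R,\widehat Q)\Big(2\widehat h+\frac{h(R,\widehat Q)}\varepsilon\Big).$$
Take $R=Q$ and $R=P$, and argue symmetrically for $1/\varphi$. We obtain
$$\max\{Q\varphi,\ P(1/\varphi)\}\le1-(1-C\varepsilon)\frac{h^2}2,\qquad\max\{P\varphi,\ Q(1/\varphi)\}\le1+\frac{Ch^2}\varepsilon.$$

For $k\ne\sigma(u)$, apply Markov's inequality to the ratio of the products for $k$ and $\sigma(u)$. At least $2\bar n-C\varepsilon^4n$ nodes in these two classes are correctly labelled, and each contributes a factor of the first kind. At most $C\varepsilon^4n$ nodes contribute a factor of the second kind. So $k$ is preferred with probability at most $\exp(-(1-C\varepsilon)\bar nh^2)$.

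Sum over $k$, add $2e^{-nh^2}$, and average over $u$. Constant factors are absorbed because $\varepsilon nh^2\ge1$. □

### 8.2 Proof of Theorem 4.1

For each fixed $J$, Proposition 7.2 applies with $B=J+1$ and $\delta=e^{-J}$ once $n$ is large. Choose $J=J_n\le n$ tending to infinity so slowly that its conclusion holds at every large $n$.

Let $R_3$ be the risk of Stage 3. If $nh^2\ge J/4$, Proposition 8.1 gives $R_3\le\exp(-(1-o(1))\bar nh^2)$. There are three cases.

1. *$nh^2\le J/4$.* By Proposition 3.1 with $x=n$, Stage 2 is chosen with probability at least $1-e^{-n}$. The risk is at most $R^*+2e^{-J}$.
2. *$J/4<nh^2\le J$.* The risk is at most the sum of the risks of the two stages, hence at most $R^*+e^{-J}+R_3$.
3. *$nh^2>J$.* Take $x=cn^2h^2$ with $c$ small. With probability at least $1-e^{-x}$ we have $\widehat h\ge3h/4$, and then Stage 3 is chosen. The risk is at most $R_3+e^{-cn^2h^2}$.

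This proves (a). For (b), the oracle can itself run Stage 3 with $\varepsilon=\omega_n^{-1/5}$, so $R^*\le\exp(-(1-o(1))\bar nh^2)$. In the first two cases $e^{-J}\le e^{-\bar nh^2}$. Every term above therefore obeys the bound in (b). □

## 9 Many Colours

Let $K\ge5$. Fix cluster sizes that differ by at most one, and let $\mathcal B$ be the set of clusterings with these sizes.

**Proposition 9.1.** *There are $c_*,C_*>0$, depending only on $K$, with the following property. Fix $b>0$ and put $q=\lceil120\,b\sqrt n/\log n\rceil$. For large $n$ there are a number $\kappa\ge b^2/(b^2+C_*)$ and a finite family of sparse pairs $(P,Q)$ on $q+2$ colours, with $P_l\asymp Q_l$ and a common oracle risk $R^*$ on $\mathcal B$. If $\sigma\in\mathcal B$ and $(P,Q)$ are drawn uniformly, every estimator satisfies*
$$\mathbb E\,\ell\ge R^*+c_*\kappa-o(1),\qquad\mathbb E\,\ell\ge1-\frac1K-(1-\kappa)-o(1).\tag{9.1}$$

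*Proof of Theorem 4.2.* Sufficiency in (a) is Theorem 4.1. If $L\ge c\sqrt n/\log n$ along a subsequence, take $b=c/200$ and give the unused colours probability zero. The first bound in (9.1) keeps the regret away from zero along that subsequence.

For (b), every fixed $b$ is eventually allowed. Let $b\to\infty$ slowly, so that $\kappa\to1$. Since $\ell\le1-1/K$ always, the two bounds in (9.1) give the two assertions. □

The construction uses the fact that five or more clusters can be partly recovered below the Kesten–Stigum threshold [20, 21]. Restricting a second moment to small overlaps is also a known device; see [6]. We prove the versions we need.

### 9.1 The Construction

Let $\psi(x)=(1+x)\log(1+x)-x\ge0$. Choose $d_0>0$, $0<\lambda<1/(K-1)$ and $0<\alpha\le1/(2K^2)$ such that
$$d_0\lambda^2+\alpha<1,\qquad\frac{d_0}2\Big\{\frac1K\psi(-(K-1)\lambda)+\frac{K-1}K\psi(\lambda)\Big\}>\log K.\tag{9.2}$$
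At $d_0=(K-1)^2$ and $\lambda=1/(K-1)$, the second inequality reads $(K-1)^2\log\frac K{K-1}>2\log K$. For $K=5$ the two sides are about $3.57$ and $3.22$. For $K\ge6$ the left side exceeds $K-2>2\log K$. Decreasing $\lambda$ slightly and taking $\alpha$ small gives (9.2).

The colours are $0$ (no edge), $*$, and $1,\dots,q$. Put $p=n^{-1/4}$ and $w_j=(2j-q-1)/q$. For $d\in[0,d_0]$ and a permutation $\gamma$ of $[q]$, define
$$\mu_*=\frac dn,\qquad\mu_j=\frac pq,\qquad\mu_0=1-p-\frac dn,$$
$$a^\gamma(*)=-\lambda,\qquad a^\gamma(j)=\sqrt{\frac\alpha{np}}\,w_{\gamma(j)},\qquad a^\gamma(0)=\frac{\lambda d}{n\mu_0}.$$
Then $\sum_l\mu_la^\gamma(l)=0$, and
$$s:=n\sum_l\mu_la^\gamma(l)^2\le d\lambda^2+\alpha+O(1/n).$$

Let $X^\sigma_{uv}=K\mathbf 1_{\sigma(u)=\sigma(v)}-1$. Give the pair $e$ colour $l$ with probability $\mu_l(1+X^\sigma_ea^\gamma(l))$. This defines a sparse pair $(P,Q)$ with bounded ratios.

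By Lemma 10.3, there is a set $\mathcal F$ of $N=\lceil e^{5b\sqrt n}\rceil$ permutations such that
$$\sum_l\mu_l\big(a^\gamma(l)-a^{\gamma'}(l)\big)^2\ge\alpha n^{-6/5}\quad\text{for distinct }\gamma,\gamma'\in\mathcal F.\tag{9.3}$$
The family is indexed by $\mathcal F$, with $d$ chosen in Claim 2 below. Its members differ only in the names of the colours, so they have the same $R^*$.

Define the overlap and the likelihood ratio by
$$\mathrm{ov}(\tau,\sigma)=\frac1{n^2}\sum_{u,v}X^\tau_{uv}X^\sigma_{uv},\qquad Z_{\gamma}=\frac1{|\mathcal B|}\sum_{\tau\in\mathcal B}\prod_e\big(1+X^\tau_ea^{\gamma}(A_e)\big).$$
Write $Z_\gamma=Z^{<\delta}_\gamma+Z^{\ge\delta}_\gamma$, splitting the sum according to the overlap of $\tau$ with the true $\sigma$. For the true $\gamma$, put $W=\log Z_\gamma$. By symmetry, the law of $W$ does not depend on $(\sigma,\gamma)$.

We will use the following estimate repeatedly. Let $Y$ be the logarithm of one of these sums, built from $a=a^{\gamma'}$ for any $\gamma'$. Let $Y_e$ be the same quantity with the factor for $e$ omitted. Then
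$$Y-Y_e=\log(1+m_ea(A_e)),\qquad|Y-Y_e|\le C|a(A_e)|,\qquad\mathbb E\,a(A_e)^2\le C/n.\tag{9.4}$$
Here $m_e\in[-1,K-1]$ is the weighted mean of $X^\tau_e$ in the sum defining $Y_e$. Neither $m_e$ nor $Y_e$ depends on $A_e$.

### 9.2 Proof of Proposition 9.1

We prove four claims and then combine them.

**Claim 1.** *There is $\delta_0>0$, depending only on $K$, such that $\mathbb EZ_\gamma^{<\delta_0}\le n^C$ for all $d\le d_0$. If $d=0$, then $\mathbb EZ_\gamma\le n^C$.*

The product indexed by $\tau$ has expectation
$$\prod_e\Big(1+\frac snX_e^\tau X_e^\sigma\Big)\le\exp\big(ns\,\mathrm{ov}(\tau,\sigma)/2\big).$$
Let $U$ be the uniform distribution on $[K]^2$. By the multinomial bounds in Section 11, the fraction of $\tau\in\mathcal B$ with confusion matrix $M$ is at most $n^Ce^{-n\,\mathrm{KL}(M\|U)}$. By Lemma 10.2, their overlap is $\chi^2(M\|U)+O(1/n)$. There are polynomially many $M$, so it suffices to have $\mathrm{KL}\ge s\chi^2/2$.

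As $\chi^2\to0$ we have $\mathrm{KL}\sim\chi^2/2$, and $s$ stays below a constant less than 1. This gives $\delta_0$. For $d=0$ we have $s\le1/K^2$, and Pinsker's inequality gives $\mathrm{KL}\ge\chi^2/(2K^2)$ for every $M$.

**Claim 2.** *For some $d=d_n\in(0,d_0)$, the event $\mathcal W=\{b\sqrt n\le W\le4b\sqrt n\}$ has probability $\kappa\ge b^2/(b^2+C_*)$. Moreover, $\mathbb EW\le C_b\sqrt n$, where $C_b$ depends also on $b$.*

At $d=0$, Claim 1 gives $\mathbb P(W\ge b\sqrt n)\to0$. At $d=d_0$, keeping only the term $\tau=\sigma$ gives
$$W\ge\sum_e\log\big(1+X_e^\sigma a^\gamma(A_e)\big)-n\log K.$$
This sum has variance $O(n)$ and mean $\sum_e\sum_l\mu_l\psi(X_e^\sigma a^\gamma(l))$. By (9.2), the colour $*$ alone contributes at least $n\log K+2cn$ to the mean. Thus $\mathbb P(W\ge cn)\to1$.

Let $\widetilde W=[W]_{2b\sqrt n}^{3b\sqrt n}$. Its mean is continuous in $d$, so some $d$ gives $\mathbb E\widetilde W=\frac52b\sqrt n$. For this $d$,
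$$\operatorname{Var}\widetilde W\ge\frac{b^2n}4(1-\kappa).$$

Now apply the Efron–Stein inequality, comparing $\widetilde W$ with the clipped value of $W_e$. By (9.4), they differ by at most $C|a^\gamma(A_e)|$. They differ only if $W_e$ is within a constant of $[2b\sqrt n,3b\sqrt n]$. This last event is independent of $A_e$ and implies $\mathcal W$. Hence $\operatorname{Var}\widetilde W\le Cn\kappa$, which gives the bound on $\kappa$.

The same inequality without clipping gives $\operatorname{Var}W\le Cn$. Chebyshev's inequality then yields $\mathbb EW\le4b\sqrt n+\sqrt{Cn/\kappa}$.

**Claim 3.** *Fix $\delta\in(0,1)$. With probability $1-o(1)$, every $\gamma'\in\mathcal F\setminus\{\gamma\}$ satisfies $Z_{\gamma'}^{\ge\delta}\le\exp(-n^{3/4})$.*

Write $a=a^\gamma$, $a'=a^{\gamma'}$ and $Y=\log Z_{\gamma'}^{\ge\delta}$. For $t\in[0,1]$, let $\mathbb E_t$ refer to independent colours with laws
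$$\mu_l\big(1+X_e^\sigma\{(1-t)a'(l)+ta(l)\}\big).$$
The true law is $t=1$, and (9.4) holds for all $t$. Claim 2 gives $\mathbb E_0Y\le C_b\sqrt n$.

Differentiate one pair at a time. Since $\sum_l\mu_l(a(l)-a'(l))=0$, the terms $Y_e$ cancel, and
$$\begin{aligned}\frac{\partial}{\partial t}\mathbb E_tY&=\sum_eX_e^\sigma\,\mathbb E_t\sum_l\mu_l(a(l)-a'(l))\log(1+m_ea'(l))\\&=\Big(\sum_eX_e^\sigma\,\mathbb E_tm_e\Big)\sum_l\mu_l(a(l)-a'(l))a'(l)+O(n^{5/8}).\end{aligned}$$
Only the colours $1,\dots,q$ contribute, so the Taylor remainder is $O(n^2p(np)^{-3/2})=O(n^{5/8})$.

The vectors $a,a'$ have the same norm in $L^2(\mu)$. By (9.3), the last sum over $l$ is therefore at most $-\frac\alpha2n^{-6/5}$.

Next, $m_e$ differs by $O(|a'(A_e)|)$ from the weighted mean of $X^\tau_e$ in $Z^{\ge\delta}_{\gamma'}$ itself. Every $\tau$ in that sum has $\sum_eX_e^\sigma X_e^\tau\ge\delta n^2/2-O(n)$. Hence
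$$\sum_eX_e^\sigma\,\mathbb E_tm_e\ge\delta n^2/2-O(n^{3/2}).$$
Integrating over $t$ gives $\mathbb E_1Y\le-\alpha\delta n^{4/5}/5$.

Reveal the colours one at a time. By (9.4), the Doob martingale of $Y$ has bounded increments and total conditional variance $O(n)$. Freedman's inequality gives $\mathbb P(Y>-n^{3/4})\le2\exp(-c\delta^2n^{3/5})$. A union bound over the $N=e^{O(\sqrt n)}$ permutations proves the claim.

**Claim 4.** *With $(\sigma,\gamma)$ uniform on $\mathcal B\times\mathcal F$, uniformly over estimators $\widehat\sigma$,*
$$\mathbb E\big[(1-1/K-\ell(\widehat\sigma,\sigma))\mathbf 1_{\mathcal W}\big]=o(1).$$

The graph has density $\bar Z=N^{-1}\sum_{\gamma'}Z_{\gamma'}$ with respect to independent colours of law $\mu$. Hence $\mathbb P(\bar Z\le y)\le y$ for every $y$.

Given $A$, draw an independent copy $(\tau,\gamma')$ from the posterior of $(\sigma,\gamma)$. Suppose that $\mathcal W$ holds, that the event of Claim 3 holds, and that $\bar Z\ge e^{-b\sqrt n/2}$. Then
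$$\mathbb P\big(\mathrm{ov}(\tau,\sigma)\ge\delta\mid A,\sigma,\gamma\big)=\frac{\sum_{\gamma'}Z^{\ge\delta}_{\gamma'}}{N\bar Z}\le e^{b\sqrt n/2}\Big(\frac{e^{4b\sqrt n}}N+e^{-n^{3/4}}\Big)=o(1).$$
Since $\delta$ is arbitrary, $\mathbb E[\mathrm{ov}(\tau,\sigma)\mathbf 1_{\mathcal W}]=o(1)$.

Put $H=\mathbb E[X^\sigma\mathbf 1_{\mathcal W}\mid A]$. Overlaps are nonnegative, so
$$n^{-2}\,\mathbb E\|H\|_F^2\le\mathbb E[\mathrm{ov}(\tau,\sigma)\mathbf 1_{\mathcal W}]=o(1).$$
As $\|X^{\widehat\sigma}\|_F\le Kn$, Cauchy–Schwarz gives
$$\mathbb E[\mathrm{ov}(\widehat\sigma,\sigma)\mathbf 1_{\mathcal W}]=n^{-2}\,\mathbb E\langle X^{\widehat\sigma},H\rangle=o(1).$$
Lemma 10.2 finishes the claim.

**Combining the claims.** Claim 4 gives the second bound in (9.1).

For the first, note that the oracle knows $\gamma$ and can check whether $\mathcal W$ holds. Outside $\mathcal W$, let it copy $\widehat\sigma$. On $\mathcal W$, let it output a draw $\tau^*$ from the posterior of $\sigma$ given $(A,\gamma)$. By Claim 1,
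$$\mathbb P\big(\mathcal W,\ \mathrm{ov}(\tau^*,\sigma)<\delta_0\big)\le e^{-b\sqrt n}\,\mathbb EZ_\gamma^{<\delta_0}=o(1).$$
Lemma 10.2 now gives
$$\mathbb E\big[(1-1/K-\ell(\tau^*,\sigma))\mathbf 1_{\mathcal W}\big]\ge c_*\kappa-o(1),\qquad c_*=\sqrt{\delta_0}/K^2.$$
By Claim 4, this oracle rule improves on $\widehat\sigma$ by at least $c_*\kappa-o(1)$. Its average risk is at least $R^*$, because $R^*$ is the Bayes risk for each $\gamma$. □

## 10 Technical Lemmas

**Lemma 10.1.** *Let $F$ be proportional to $\min(P,Q)$, and suppose $h\le1/10$. Then $\chi^2(F\|P)$ and $\chi^2(F\|Q)$ are at most $5h^2$.*

*Proof.* Let $t=\sum_l(P_l-Q_l)_+\le h$, so that $F=\min(P,Q)/(1-t)$. Summing over $P_l>0$,
$$\sum_l\frac{\min(P_l,Q_l)^2}{P_l}=1-2t+\sum_l\frac{(P_l-Q_l)_+^2}{P_l}\le(1-t)^2+4h^2.$$
Divide by $(1-t)^2\ge0.81$. The bound for $Q$ is symmetric. □

**Lemma 10.2.** *Let $\sigma\in\mathcal B$, and let $\tau$ be any clustering, with confusion matrix $M$ on $[n]$. Then $0\le\mathrm{ov}(\tau,\sigma)\le K^2$ and*
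$$K^{-2}\sqrt{\mathrm{ov}}-O(1/n)\le1-\frac1K-\ell(\tau,\sigma)\le\sqrt{\mathrm{ov}}+O(1/n).$$
*If also $\tau\in\mathcal B$, then $\mathrm{ov}=\chi^2(M\|U)+O(1/n)$.*

*Proof.* Let $\Pi=\mathrm{Id}-\mathbf 1\mathbf 1^\top/K$. Then $X^\sigma_{uv}=K\langle\Pi\mathbf e_{\sigma(u)},\Pi\mathbf e_{\sigma(v)}\rangle$, so $\mathrm{ov}=K^2\|G\|_F^2$ with $G=\Pi M\Pi$. Since $\sigma$ is balanced, $G=M-r\mathbf 1^\top/K+O(1/n)$. This gives the range of the overlap, the last assertion, and
$$1-\frac1K-\ell=\max_\rho\sum_kG_{\rho(k)k}+O(1/n).$$
The maximum is at most $\sqrt K\|G\|_F$. If $G\ne0$, the matrix $\mathbf 1\mathbf 1^\top/K+G/(K\|G\|_F)$ is doubly stochastic. By Birkhoff's theorem it is an average of permutation matrices. Taking its inner product with $G$ shows that the maximum is at least $\|G\|_F/K$. □

**Lemma 10.3.** *If $q\ge n^{1/10}$ and $n$ is large, there are at least $n^{q/20}$ permutations of $[q]$ such that any two satisfy $q^{-1}\sum_j(w_{\gamma(j)}-w_{\gamma'(j)})^2\ge n^{-1/5}$.*

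*Proof.* If the inequality fails, Cauchy–Schwarz gives $\sum_j|\gamma(j)-\gamma'(j)|\le R:=\lfloor q^2n^{-1/10}\rfloor$. The number of vectors in $\mathbb Z^q$ with $\ell^1$ norm at most $R$ is at most
$$2^q\binom{R+q}q\le(4eqn^{-1/10})^q.$$
Since $q!\ge(q/e)^q$, a greedy choice gives at least $(n^{1/10}/(4e^2))^q\ge n^{q/20}$ permutations. □

## 11 Reference Results

### 11.1 Standard Inequalities

**Bernstein and Freedman [22].** Let $D_i$ be martingale differences with $|D_i|\le b$, whose conditional variances sum to at most $v$. Then
$$\mathbb P\Big(\Big|\sum_iD_i\Big|\ge y\Big)\le2\exp\Big(-\frac{y^2}{2v+2by/3}\Big).$$

**Hoeffding [23].** The average of $m$ independent variables with values in an interval of length $b$ exceeds its mean by $y$ with probability at most $e^{-2my^2/b^2}$. The same holds for sampling without replacement. The expectation of a convex function of the sum is no larger without replacement than with replacement.

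**Efron–Stein [24, Theorem 3.1].** Let $Y$ be a square-integrable function of independent variables, and let $Y_i$ be any function of all but the $i$-th. Then $\operatorname{Var}Y\le\sum_i\mathbb E(Y-Y_i)^2$.

**Multinomial bounds [25, Theorem 11.1.3].** If $\pi$ is a distribution on $[K]$ with entropy $\mathrm H(\pi)$ and all $n\pi_k$ are integers, then
$$(n+1)^{-K}e^{n\mathrm H(\pi)}\le\binom n{n\pi_1,\dots,n\pi_K}\le e^{n\mathrm H(\pi)}.$$
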